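# Simultaneous Inference for Nonparametric Local Projections at Horizons Proportional to the Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper develops simultaneous inference for the high-dimensional nonparametric local projections of Huang, Jordà, Marcellino and Tornese (2026), whose limit theorem concerns one policy level and one fixed horizon. After two small changes to their estimator, an independent multiplier bootstrap gives asymptotically exact bands over polynomially many policy levels and linear combinations of horizons. The horizons may extend to a fixed fraction of the sample. Cumulative responses are included, although their standard errors can have a random limit. With smoothness and undersmoothing, the bands cover the true responses at all policy levels in a cube. We assume a stationary process that is β-mixing faster than any polynomial, outcome moments of every order, density bounds, bounded nuisance estimators whose rates hold with polynomial slack, and one nondegenerate standard error.

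**Keywords:** Impulse responses, long horizons, simultaneous confidence bands, debiased machine learning, local projections.
**JEL:** C14, C32, C55

## 1 Introduction

This paper extends the main theorem of Huang, Jordà, Marcellino and Tornese (2026, henceforth HJMT) from a single point to the whole surface of impulse responses. HJMT estimate the average structural function (ASF) by local linear regression of a cross-fitted, doubly robust pseudo-outcome on a $d$-dimensional policy variable. With $T$ observations and bandwidth $b$, their Theorem 1 gives a normal limit at rate $\sqrt{Tb^d}$ for a fixed policy level and a fixed horizon. They leave uniform inference open.

Applications ask for more. The one in HJMT compares shocks of several sizes and cumulates responses over some forty months. A theory for such exercises meets two obstacles. First, the score at horizon $h$ pairs dates $t$ and $t+h$, so it is not mixing uniformly in $h$. Second, a cumulated outcome behaves like an increment of a random walk. When $h$ is proportional to $T$, its sample variance does not settle at a constant.

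We show that a simple procedure overcomes both. Let $K$ be the number of cross-fitting blocks and let $H\le T/(2K)$. Take any family of polynomially many responses, each a linear combination of horizons $0,\dots,H$ contrasted between two policy levels. Under the assumptions of Section 4, heteroskedasticity-robust standard errors and independent Gaussian multipliers give asymptotically exact simultaneous bands (Theorem 1). No long-run variance or block length is needed. Arbitrary combinations require two changes to the estimator: we refit an intercept and we smooth within blocks. For horizon-by-horizon responses, the original estimator is covered too (Corollary 2).

The closest results hold the set of horizons fixed. The pseudo-outcome is due to Kennedy et al. (2017), and Takatsu and Westling (2025) obtain uniform bands for it with independent data. For time series, Nikolaishvili (2026) gives bands over a continuum of shock sizes and a fixed number of horizons. His target is the root-$T$ estimable shift response of Gonçalves et al. (2026), and he uses dependent multipliers.

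Growing horizons have been studied mainly in linear models. Montiel Olea and Plagborg-Møller (2021) prove validity of lag-augmented local projections one horizon at a time. They allow $h$ proportional to $T$ for stationary autoregressions, but require $h/T\to0$ once unit roots are admitted. Xiao and Wu (2014) give simultaneous inference for autocovariances up to lag $T^\eta$, $\eta<1$. At horizons proportional to $T$, linear regressions with cumulated outcomes have nonstandard limits (Richardson and Stock, 1989; Valkanov, 2003). The localized $t$-statistic remains standard normal there.

That kernel localization suppresses serial dependence is classical (Robinson, 1983). Wang and Phillips (2009) use it to obtain mixed normal limits in cointegrating regression, and Koike (2019) proves high-dimensional mixed normal approximations for Skorohod integrals. Our proof borrows the smooth maximum and the interpolation method of Chernozhukov et al. (2013). The new step is to interpolate between the statistic and its own bootstrap version while the random critical value is carried along. The sample covariance matrix then does not have to converge.

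The stronger conclusion has a price. HJMT need a moment of some order above two, whereas we assume all moments, and our rate conditions hold with slack $T^{-\epsilon}$. Our mixing condition is weaker than theirs. The band for a response cumulated over $h$ periods has width of order $\sqrt{h/(Tb^d)}$, up to factors $T^{o(1)}$. It is therefore valid but wide at the longest horizons, and we make no claim that this width is optimal.

Section 2 explains the two main ideas in simple models. Section 3 defines the targets and the procedure, Section 4 states the results, and Section 5 concludes. All proofs are in the Appendix.

## 2 An illustrative example

This section is motivation only and is not used in the proofs. Let $X_t$ be scalar, i.i.d. and centered, and let $Y_t=X_t$. The cumulated outcome is $X_t+u_t$, with $u_t=X_{t+1}+\dots+X_{t+h}$. The $t$-ratio of a linear projection behaves like

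$$\frac{\sum_t X_t(u_t-\bar u)}{\{\sum_t X_t^2(u_t-\bar u)^2\}^{1/2}}.$$

When $h$ is proportional to $T$, the path of $u_t$ is built from the same Brownian motion as the partial sums of $X_t$. The ratio is then not normal conditionally on that path.

A nonparametric projection replaces the factor $X_t$ by a difference of two kernel weights. This difference is nonzero on a fraction of order $b$ of the dates, and its correlation with $X_t$ is $O(\sqrt b)$. Its partial sums are thus asymptotically independent of the path of $u_t$. One can hope to treat the path as fixed, even though its sample variance stays random.

Long horizons also create a difficulty for double robustness. Let $X_t$ be i.i.d. uniform, and let $Y_t$ be i.i.d. standard normal and independent of $X$. Use the correct conditional mean, zero. Use incorrect weights, equal to $\pi_1$ near $x_1$ and $\pi_0\ne\pi_1$ near $x_0$.

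Local linear weights are exchangeable and sum to one. Given the outcomes, the estimated cumulative response therefore has mean $\pi_1-\pi_0$ times the sample average of the cumulated outcome. This term has order $h/\sqrt T$. It exceeds the nominal scale $\sqrt{h/(Tb)}$ once $h\gg1/b$. Demeaning the residuals before weighting them removes it.

## 3 Local projections over many horizons

We observe $Z_t=(Y_t,X_t',W_t')'$ for $t\le T+H$. Here $Y_t$ is the outcome, $X_t\in\mathbb R^d$ is the policy and $W_t$ collects the controls. The law of the process and the dimension of $W_t$ may change with $T$, but $d$ and the constants in our assumptions do not. Fix a compact cube $\mathcal X_0$ and an open neighborhood $\mathcal X_1$ of it. Write $v=b^d$.

### 3.1 Identification

Let $Y_{t+h}(x)$ be the potential outcome and $\phi_h(x)=\mathbb E Y_{t+h}(x)$ the ASF.

**Assumption 1 (Identification).**

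(a) $Y_{t+h}=Y_{t+h}(X_t)$, and $Y_{t+h}(x)\perp X_t\mid W_t$ for all $x$ and $h$.

(b) $C_0^{-1}\le f_{X|W}(x|w)\le C_0$ for $x\in\mathcal X_1$ and all $w$.

For a nonzero vector $a=(a_0,\dots,a_H)$ with Euclidean norm $\|a\|$, define

$$Y_t^a=\sum_h a_hY_{t+h},\qquad \phi_a=\sum_ha_h\phi_h,\qquad \mu_a^0(X_t,W_t)=\mathbb E[Y_t^a\mid X_t,W_t].$$

The stabilized weights are $\pi^0(x,w)=f_X(x)/f_{X|W}(x|w)$. As in HJMT, Assumption 1 gives

$$\phi_a(x)=\mathbb E\,\mu^0_a(x,W_t)=\mathbb E[\pi^0(X_t,W_t)Y_t^a\mid X_t=x].$$

We consider a finite, nonrandom family $\mathcal I$ of targets $\theta_i$, with policy levels in $\mathcal X_0$. Each target is one of the following:

- a *response* $\phi_a(x_1)-\phi_a(x_0)$, with arbitrary $a$;
- a *level* $\phi_h(x)$, in which case $a$ is the unit vector for horizon $h$.

Unit vectors give the usual impulse responses. The vector $a=(1,\dots,1,0,\dots,0)$ gives a cumulative response. If $Y_t$ is a growth rate, this is the response of the underlying integrated series.

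### 3.2 Estimation

Divide $\{1,\dots,T\}$ into adjacent blocks $\mathcal N_1,\dots,\mathcal N_K$ of length $n=T/K$. Following Semenova et al. (2023) and HJMT, let $\mathcal N_k^c$ omit block $k$ and its neighbors. Let $\iota$ be the first unit vector of $\mathbb R^{d+1}$, and put

$$\mathcal K_t=\prod_{j=1}^d\kappa\Big(\frac{X_{t,j}-x_j}{b}\Big),\qquad z_t=\big(1,(X_t-x)'/b\big)'.$$

**Algorithm: Simultaneous bands for nonparametric local projections**

1. **Construct pseudo-outcomes.** Fit $\hat\mu_{a,k}$ and $\hat\pi_k$ using only $(X_s,W_s,Y_s,\dots,Y_{s+H})$, $s\in\mathcal N_k^c$, and independent randomization. Let $r_t=Y_t^a-\hat\mu_{a,k}(X_t,W_t)$, with mean $\bar r_k$ over $\mathcal N_k$. For $t\in\mathcal N_k$, set
$$Y_t^*=\frac1n\sum_{s\in\mathcal N_k}\hat\mu_{a,k}(X_t,W_s)+\bar r_k+\hat\pi_k(X_t,W_t)(r_t-\bar r_k).\tag{1}$$

2. **Smooth within blocks.** Compute
$$\hat\Gamma_k=\frac1{nv}\sum_{t\in\mathcal N_k}\mathcal K_tz_tz_t',\qquad \hat\vartheta_k=\hat\Gamma_k^{-1}\frac1{nv}\sum_{t\in\mathcal N_k}\mathcal K_tz_tY_t^*,\qquad \hat\phi_a(x)=\frac1K\sum_k\iota'\hat\vartheta_k .$$
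Use a generalized inverse if $\hat\Gamma_k$ is singular. Obtain $\hat\theta_i$ by substituting $\hat\phi_a$ for $\phi_a$.

3. **Compute standard errors.** For $t\in\mathcal N_k$, let
$$q_t(a,x)=(Tv)^{-1}\iota'\hat\Gamma_k^{-1}z_t\mathcal K_t(Y_t^*-z_t'\hat\vartheta_k).$$
Set $q_{t,i}=q_t(a,x_1)-q_t(a,x_0)$ for a response and $q_{t,i}=q_t(a,x)$ for a level. Define
$$\mathrm{se}_i^2=\max\Big\{\sum_tq_{t,i}^2,\ \frac{\|a\|^2}{Tv\log^2T}\Big\}.\tag{2}$$

4. **Form the band.** Draw i.i.d. standard normal $\zeta_t$. Let $\hat c$ be the conditional $1-\alpha$ quantile of $\max_i|\sum_t\zeta_tq_{t,i}|/\mathrm{se}_i$. Report $\hat\theta_i\pm\hat c\,\mathrm{se}_i$.

**Relation to HJMT.** Their estimator has $\bar r_k=0$ and pools the blocks in Step 2. The intercept makes (1) invariant to adding a constant to $\hat\mu_{a,k}$. Smoothing within blocks makes the block-specific level cancel from every response. The floor in (2) protects against nearly degenerate targets.

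**Smoothing bias.** Define the population counterparts

$$\Gamma=v^{-1}\mathbb E\,\mathcal K_tz_tz_t',\qquad \vartheta=\Gamma^{-1}v^{-1}\mathbb E\,\mathcal K_tz_t\phi_a(X_t).$$

Let $\theta_{i,b}$ be $\theta_i$ with $\iota'\vartheta$ in place of $\phi_a(x)$. The difference $\theta_{i,b}-\theta_i$ is the usual local linear bias.

## 4 Asymptotic properties

**Assumption 2 (DGP).**

(a) $Z_t$ is strictly stationary, and its mixing coefficients satisfy $\beta(l)\le C_rl^{-r}$ for every $r>0$.

(b) $\mathbb E|Y_t|^r\le C_r$ for every $r>0$.

(c) For every $l\ge1$, the joint density of $(X_0,X_l)$ is at most $C_0$ on $\mathcal X_1\times\mathcal X_1$.

These conditions concern $Z_t$ alone and do not involve the horizon. No martingale difference property is imposed on shocks or residuals.

Let $J(x)=x+[-b,b]^d$ and $\|f\|_x^2=v^{-1}\int_{J(x)}\mathbb E f(x',W_t)^2dx'$. For a function $\mu$, write $\mu^c=\mu-\int\mu\,dP_{XW}$. Fix $\epsilon>0$ and a sequence $C_T=T^{o(1)}$.

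**Assumption 3 (Nuisance functions).** There are nonrandom functions $\bar\mu_a$ and $\bar\pi$ such that the following hold with probability tending to one, jointly for all $k$ and all $(a,x)$ that occur in $\mathcal I$.

(a) $|\hat\mu_{a,k}^c|,|\bar\mu_a|\le C_T\|a\|$ and $|\hat\pi_k|,|\bar\pi|\le C_T$.

(b) $\|\hat\mu^c_{a,k}-\bar\mu_a\|_x/\|a\|+\|\hat\pi_k-\bar\pi\|_x\le T^{-\epsilon}$.

(c) $\|\hat\mu^c_{a,k}-(\mu_a^0)^c\|_x\,\|\hat\pi_k-\pi^0\|_x\le T^{-\epsilon}\|a\|(Tv)^{-1/2}$.

Part (c) is the familiar product condition, and it allows one of the two limits to be wrong. The error in the conditional mean counts only up to a constant. This matters because the mean of a long cumulated outcome cannot be estimated accurately.

Assumption 3 can be met for all $a$ by fitting few horizons. Take $g=T^{o(1)}$ such that $\beta(g)=O(T^{-D})$ for every $D$; under geometric mixing, $g=\lceil\log^2T\rceil$ will do. For $h>g$ the covariance inequality for mixing sequences makes $\|(\mu_h^0)^c\|_x$ smaller than every power of $T$. Suppose Assumption 3 holds for each single horizon $h\le g$, and let $\hat\mu_{a,k}=\sum_{h\le g}a_h\hat\mu_{h,k}$. By Cauchy–Schwarz, it then holds for every $a$, with $\epsilon/2$ and $C_T\sqrt{g+1}$ in place of $\epsilon$ and $C_T$.

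**Assumption 4 (Smoothing and horizons).**

(a) $\kappa$ is a bounded probability density on $[-1,1]$ with mean zero.

(b) $v+(Tv)^{-1}\le T^{-\epsilon}$.

(c) $K\ge4$ is fixed, $H\le T/(2K)$, and $|\mathcal I|\le T^{C_0}$.

(d) With probability tending to one, the first term attains the maximum in (2) for at least one $i$.

Part (c) keeps the leads of the training and evaluation samples apart. Part (d) is verified in leading cases by Proposition 1 below.

**Theorem 1 (Simultaneous inference at long horizons).** Let Assumptions 1–4 hold and fix $\alpha\in(0,1)$.

(a) The band has asymptotically exact coverage:
$$\mathbb P\big(|\hat\theta_i-\theta_{i,b}|\le\hat c\,\mathrm{se}_i\ \text{ for all }i\in\mathcal I\big)\to1-\alpha .$$

(b) If $\mathcal I$ consists of one target, which may change with $T$, then
$$(\hat\theta_i-\theta_{i,b})/\mathrm{se}_i\xrightarrow{d}\mathcal N(0,1).$$

(c) We have $\hat c\le\{2\log(2|\mathcal I|/\alpha)\}^{1/2}$, and $\max_i\mathrm{se}_i\sqrt{Tv}/\|a\|=O_p(T^\eta)$ for every $\eta>0$.

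Undersmoothing removes the bias and extends the band to a continuum of policy levels.

**Corollary 1.** In addition, let $Tb^{d+4}\le T^{-\epsilon}$, and let the first and second derivatives of each $\phi_a$ be bounded by $C_0\|a\|$ on $\mathcal X_1$. Then Theorem 1 holds with $\theta_i$ in place of $\theta_{i,b}$.

Suppose further that $\mathcal I$ consists of the responses with $a$ in a set $\mathcal A$ and $x_0,x_1$ on a grid of mesh $1/T$ in $\mathcal X_0$. Give each pair of policy levels the interval of the nearest grid pair. Then the band covers $\phi_a(x_1)-\phi_a(x_0)$ for all $a\in\mathcal A$ and all $x_0,x_1\in\mathcal X_0$ with probability tending to $1-\alpha$. The same holds for levels.

For example, $\mathcal A$ may contain every single horizon and every partial sum up to $T/(2K)$. For single horizons the estimator need not be changed.

**Corollary 2.** Suppose every $a$ in $\mathcal I$ is a unit vector. Set $\bar r_k=0$, use one pooled regression in Steps 2–3, and allow the average in (1) to omit $T^{o(1)}$ neighbors of $t$. This is the estimator of HJMT. Theorem 1 and Corollary 1 hold for it when $\mu^c$ is read as $\mu-\mathbb EY_t$ in Assumption 3.

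The last result describes the standard errors at the two ends of the range of horizons. Write $R=(\int\kappa^2)^d$.

**Proposition 1.** Let Assumptions 1–3 and 4(a)–(c) hold, with a law that does not depend on $T$.

(a) Fix $h$ and $x$. Let $\bar\mu_h$ and $\bar\pi$ be fixed, with $\bar\mu_h=(\mu_h^0)^c$ or $\bar\pi=\pi^0$. Put
$$\sigma_h^2(x)=\mathrm{Var}\big[\bar\pi(X_t,W_t)\{Y_{t+h}-\mathbb EY_t-\bar\mu_h(X_t,W_t)\}\mid X_t=x\big].$$
If $f_X$, $\phi_h$ and $\sigma_h^2$ are continuous at $x$, then for the level $\phi_h(x)$,
$$Tv\sum_tq_{t,i}^2\xrightarrow{p}V_h(x)=R\,\sigma_h^2(x)/f_X(x).$$
For a response between two distinct such points, the limit is $V_h(x_1)+V_h(x_0)$.

(b) Consider the response between fixed $x_1\ne x_0$, cumulated over horizons $0,\dots,h$, with $h/n\to\rho\in(0,1/2]$. Let $\bar\mu_a=0$ and $\bar\pi=\pi^0$. Suppose each $f_{X|W}(\cdot|w)$ is continuous at $x_0$ and $x_1$, and $Y_t$ has long-run variance $\varsigma^2>0$. Then
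$$\frac{Tv}{h+1}\sum_tq_{t,i}^2\xrightarrow{d}\frac{R\varsigma^2}{\rho K}\sum_{j=0}^1\mathbb E\frac1{f_{X|W}(x_j|W_t)}\ \sum_{k=1}^K\int_{k-1}^k\{U(s)-\bar U_k\}^2ds .$$
Here $U(s)=\mathbb B(s+\rho)-\mathbb B(s)$ for a standard Brownian motion $\mathbb B$, and $\bar U_k=\int_{k-1}^kU$.

Part (a) recovers the variance formula of HJMT. It also verifies Assumption 4(d) for any family containing one such target with positive variance. In part (b), the limit $\bar\mu_a=0$ is the natural one, since the predictable part of the outcome is small relative to $\|a\|=\sqrt{h+1}$. The limiting variance is random and almost surely positive. Thus Theorem 1(b) applies in a case where the standard error, suitably scaled, does not converge to a constant.

## 5 Conclusion

Under the stated mixing, moment and rate conditions, nonparametric local projections support simultaneous inference over policy levels and over horizons up to a fixed fraction of the sample. Localization makes the kernel weights nearly independent of the outcome path, so independent multipliers suffice even for cumulated outcomes.

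The results are asymptotic, and we have not studied their finite-sample accuracy. The smallest sufficient number of moments remains open, as does the treatment of nonstationary controls.

## Appendix: Proofs

Throughout, we subtract $\mathbb EY_t$ from the outcome and rescale each $a$ so that $\|a\|=1$. Then $\mu_a^0$ is centered and $\|a\|_1\le\sqrt T$. We set $a_h=0$ outside $0,\dots,H$, and write $\bar Y_k^a$ for the mean of $Y_t^a$ over $\mathcal N_k$.

Following Erdős et al. (2013), write $U\prec V$, or $U=O_\prec(V)$, if for all $\eta,D>0$ we have $\mathbb P(|U|>T^\eta V)\le T^{-D}$ for large $T$, uniformly in any indices. This relation survives products and maxima over polynomially many indices. It passes to expectations when $V\ge T^{-C}$ is nonrandom and $\mathbb EU^2\le T^C$. A quantity is *negligible* if it is $O(T^{-D})$ for every $D$.

By Assumption 2(a) and a diagonal argument, there is an integer sequence $g=T^{o(1)}$, $g\to\infty$, with $\beta(g)$ negligible. We use the following standard fact repeatedly.

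**(M)** Suppose an interval of dates is at distance at least $g$ from a second set of dates, which may lie on both sides. Then the joint law of the two groups is within $3\beta(g)$ of the product law in total variation. In particular, functions of the two groups with fourth moments at most $T^C$ have negligible covariance.

### A.1 Concentration

**Lemma A.1.** Let $0\le m\le g$. For $t\le2T$, let $D_t$ be a function of $Z_t,\dots,Z_{t+m}$, and let $F_t$ be a function of $(Z_s)_{s\ge t+m+g}$. Suppose $D_t\prec1$, $\mathbb ED_t^2\le\min(\sigma^2,T^C)$, $F_t\prec f$ and $\sum_tF_t^2\prec f_2^2$, with $\sigma,f,f_2$ nonrandom. Then
$$\sum_t(D_t-\mathbb ED_t)F_t\prec\sigma f_2+f.$$

*Proof.* Fix $\eta>0$. Set $D_t$ to zero when $|D_t|>T^\eta$, and $F_t$ to zero when $|F_t|>T^\eta f$. This changes the variables with negligible probability and changes $\mathbb ED_t$ negligibly.

Let $\mathcal G_t=\sigma(Z_s:s\ge t)$. By mixing, the first two conditional moments of $D_t$ given $\mathcal G_{t+m+g}$ differ from the unconditional ones by a negligible amount in $L^1$. By Markov's inequality, they differ by at most $T^{-D}$ outside an event of negligible probability.

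Within each residue class modulo $m+g$, the terms $(D_t-\mathbb E[D_t|\mathcal G_{t+m+g}])F_t$ are martingale differences in reverse time. They are bounded by $2T^{2\eta}f$. Outside an event of negligible probability, their conditional variances sum to at most $T^\eta\sigma^2f_2^2+f^2$.

Freedman's (1975) inequality states that martingale differences $d_j$ bounded by $M$, with total conditional variance $V$, satisfy
$$\mathbb P\Big(\Big|\sum_j d_j\Big|\ge y,\ V\le w\Big)\le2\exp\{-y^2/(2w+2My/3)\}.$$
Take $y=T^{3\eta}(\sigma f_2+f)$ and add over the $m+g\prec1$ classes. ∎

**Lemma A.2.** Let $A_t=A(Z_t)$ satisfy $|A|\le T^{o(1)}$ and $\mathbb EA_t^2\le\sigma^2$, and put $\tilde A_t=A_t-\mathbb EA_t$. Let $c$ be a nonrandom vector. Let $I_t$ and $I_t'$ each have the form $v+1\{X_t\in J\}$, where $J$ is a union of at most two windows $J(x)$.

(a) $\sum_tc_tY_t\prec\|c\|$. Hence $Y_t^a\prec1$ and $\bar Y_k^a\prec\min(1,\|a\|_1T^{-1/2})$.

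(b) $\sum_tc_t\tilde A_t\prec\sigma\|c\|+\|c\|_\infty$. If $A,c\ge0$, then $\sum_tc_tA_t\prec\|c\|_1\mathbb EA_t+\|c\|_\infty$.

(c) $\sum_tI_tI'_{t+l}\prec Tv^2+1$ for all $l\ne0$.

(d) $\sum_{t\in\mathcal N_k}\{\tilde A_t(Y_t^a-\bar Y_k^a)-\mathbb E\tilde A_tY_t^a\}\prec\sigma\sqrt T+1$.

*Proof.* Parts (a) and (b) are Lemma A.1 with $F_t=c_t$. The second claim in (b) also uses $\mathbb EA_t^2\prec\mathbb EA_t$ and $\|c\|^2\le\|c\|_1\|c\|_\infty$.

For (c), take $l>0$. By (b), only the product of the two indicators needs attention. If $l\le g$, let $D_t$ be that product, whose mean is $O(v^2)$ by Assumption 2(c). If $l>g$, let $D_t$ be the first indicator and $F_t$ the second, so that $\sum_tF_t^2\prec Tv$. In both cases the mean part is $O_\prec(Tv^2)$ and the centered part is $O_\prec(v\sqrt T+1)$.

For (d), first take $D_t=\tilde A_t\sum_{h<g}a_hY_{t+h}$ and $F_t=1$. Here $\mathbb ED_t^2\prec\sigma^2+T^{-D}$. Next take $D_t=A_t$ and $F_t=\sum_{h\ge g}a_hY_{t+h}$, noting that $\mathbb E\tilde A_tF_t$ is negligible by (M). Finally, bound $\bar Y_k^a\sum_t\tilde A_t$ by (a) and (b). ∎

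### A.2 Linearization

The eigenvalues of $\Gamma$ are bounded away from zero and infinity by Assumptions 1(b) and 4(a). Also $\vartheta=\Gamma^{-1}v^{-1}\mathbb E\,\mathcal K_tz_t\pi^0Y_t^a\prec1$.

For a bounded pair $(\mu,\pi)$, put $m_\mu(x)=\mathbb E\mu(x,W_t)$ and define
$$A_t=\mathcal K_tz_t\,\pi(X_t,W_t),\qquad B_t=\mathcal K_tz_t\{m_\mu(X_t)-z_t'\vartheta-(\pi\mu)(X_t,W_t)\}.$$
We have $m_\mu(X_t)-\phi_a(X_t)=\mathbb E[\pi^0(\mu-\mu_a^0)\mid X_t]$ and $\mathbb E\,\mathcal K_tz_t\{\phi_a(X_t)-z_t'\vartheta\}=0$. Therefore
$$\mathbb E[B_t+A_tY_t^a]=\mathbb E[\mathcal K_tz_t(\pi-\pi^0)(\mu_a^0-\mu)]=O\big(v\|\pi-\pi^0\|_x\|\mu-\mu_a^0\|_x\big).\tag{A.1}$$

Let $A_{t,i}$ and $B_{t,i}$ be $\iota'\Gamma^{-1}A_t$ and $\iota'\Gamma^{-1}B_t$ evaluated at $(\bar\mu_a,\bar\pi)$. For a response, take the difference between $x_1$ and $x_0$. A tilde denotes centering. For $t\in\mathcal N_k$, define
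$$\xi_{t,i}=(Tv)^{-1/2}\big\{\tilde B_{t,i}+\tilde A_{t,i}(Y_t^a-\bar Y_k^a)-\mathbb E\tilde A_{t,i}Y_t^a\big\},\qquad S=\sum_t\xi_t,\qquad\Sigma=\sum_t\xi_t\xi_t'.$$
Let $I_{t,i}$ be $v$ plus the indicator that $X_t$ lies in a window of target $i$. The three centering constants are $O_\prec(v)$. Hence, by Lemma A.2,
$$\xi_{t,i}\prec(Tv)^{-1/2}I_{t,i},\qquad\sum_t|\xi_{t,i}|\prec\sqrt{Tv},\qquad\|\Sigma\|_{\max}\prec1.\tag{A.2}$$
The feasible counterparts are $\hat S_i=\sqrt{Tv}(\hat\theta_i-\theta_{i,b})$, $\hat\xi_{t,i}=\sqrt{Tv}\,q_{t,i}$ and $\hat\Sigma=\sum_t\hat\xi_t\hat\xi_t'$.

**Lemma A.3.** With probability tending to one, $\|\hat S-S\|_\infty+\|\hat\Sigma-\Sigma\|_{\max}\le T^{-\epsilon/3}$.

*Proof.* Fix $k$. The training data are at distance at least $n/2$ from $\mathcal N_k$ and its $H$ leads. By (M), we may treat $(\mu,\pi)=(\hat\mu_{a,k}^c,\hat\pi_k)$ as nonrandom functions satisfying Assumption 3 when bounding the contribution of this block. Replacing $\hat\mu_{a,k}$ by $\hat\mu^c_{a,k}$ does not change (1).

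*Step 1: the pseudo-outcome.* Lemma A.2(b) gives $\bar r_k=\bar Y_k^a+O_\prec(T^{-1/2})$. Consider the average over $s$ in (1). The terms with $|s-t|<g$ contribute $O_\prec(1/T)$. By (M), the other $W_s$ may be treated as independent of $X_t$. Conditioning on $X_t$ and using Lemma A.2(b), the average equals $m_\mu(X_t)+O_\prec(T^{-1/2})$. Thus
$$\mathcal K_tz_t\{Y_t^*-z_t'(\vartheta+\bar Y_k^a\iota)\}=B_t+A_t(Y_t^a-\bar Y_k^a)+O_\prec(T^{-1/2}\mathcal K_t).\tag{A.3}$$

*Step 2: the score.* Because $Y_t^a-\bar Y_k^a$ sums to zero over the block,
$$\sum_{t\in\mathcal N_k}\{B_t+A_t(Y_t^a-\bar Y_k^a)\}=\sum_{t\in\mathcal N_k}\{\tilde B_t+\tilde A_t(Y_t^a-\bar Y_k^a)-\mathbb E\tilde A_tY_t^a\}+n\mathbb E[B_t+A_tY_t^a].$$
The last term is $O(T^{-\epsilon}\sqrt{Tv})$ by (A.1) and Assumption 3(c). The centered sum is $O_\prec(\sqrt{Tv})$ by Lemma A.2(b) and (d).

Replacing $(\mu,\pi)$ by $(\bar\mu_a,\bar\pi)$ changes $A_t$ and $B_t$ by functions with second moment $O_\prec(vT^{-2\epsilon})$. This follows from Assumptions 1(b) and 3(a)–(b), with Jensen's inequality for $m_\mu$. By Lemma A.2(b) and (d), the centered sum then changes by $O_\prec(T^{-\epsilon}\sqrt{Tv}+1)$.

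*Step 3: the estimator.* Lemma A.2(b) gives $\hat\Gamma_k-\Gamma\prec(Tv)^{-1/2}$. Sum (A.3) over the block and multiply by $(nv)^{-1}\hat\Gamma_k^{-1}$. This gives
$$\hat\vartheta_k-\vartheta-\bar Y_k^a\iota\prec(Tv)^{-1/2},\tag{A.4}$$
and shows that block $k$ contributes $\sum_{t\in\mathcal N_k}\xi_{t,i}+O_\prec(T^{-\epsilon/2})$ to $\hat S_i$, apart from the term $\bar Y_k^a$. That term cancels in a response. In a level it contributes $O_\prec(\sqrt v)$, by Lemma A.2(a).

*Step 4: the covariance.* We bound $\sum_{t\in\mathcal N_k}(\hat\xi_{t,i}-\xi_{t,i})^2$ term by term.

- Replacing $\hat\Gamma_k$ by $\Gamma$, and using (A.4), costs $O_\prec(1/(Tv))$.
- The remainder in (A.3) costs $O_\prec(1/T)$.
- Replacing the nuisance functions by their limits costs $O_\prec(T^{-2\epsilon}+1/(Tv))$, by the second claim of Lemma A.2(b).
- The centering constants cost $O_\prec(v)$.

The total is $O_\prec(T^{-\epsilon})$. Cauchy–Schwarz and (A.2) then bound the contribution of the block to $\hat\Sigma-\Sigma$ by $O_\prec(T^{-\epsilon/2})$. Add over the $K$ blocks. ∎

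### A.3 Comparison with the bootstrap

From now on we may enlarge $\mathcal I$ by the negatives of its targets, which have scores of the same form. Let $p$ be the resulting number of coordinates. Put
$$\lambda=\log^6T,\qquad L(y)=\lambda^{-1}\log\sum_ie^{\lambda y_i},$$
so that $0\le L(y)-\max_iy_i\le\lambda^{-1}\log p$.

Let $\psi:\mathbb R\to[0,1]$ have $j$th derivative $O(\lambda^j)$ for $j\le3$, and let $f=\psi\circ L$. Write $p_i(y)=e^{\lambda y_i}/\sum_je^{\lambda y_j}$ and $P_{ij}=p_i1\{i=j\}+p_ip_j$. Differentiation gives
$$|\partial_if|\le C\lambda p_i,\qquad|\partial_{ij}f|\le C\lambda^2P_{ij},\qquad\sum_l|\partial_{ijl}f|\le C\lambda^3P_{ij},\qquad\sum_{i,j}P_{ij}=2 .$$
If $\lambda\|w\|_\infty\le1$, each $p_i$ changes by a factor of at most $e^2$ between $y$ and $y-w$. Taylor's theorem then yields
$$\Big|\partial_if(y)-\partial_if(y-w)-\sum_j\partial_{ij}f(y)w_j\Big|\le C\lambda^3\|w\|_\infty\sum_jP_{ij}(y)|w_j|.\tag{A.5}$$

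Call a map $\tau$ from positive semidefinite matrices to $\mathbb R^p$ *regular* if
$$\|\tau(\Sigma_1)-\tau(\Sigma_2)\|_\infty\le T^{o(1)}(1+\|\Sigma_1\|_{\max})\|\Sigma_1-\Sigma_2\|_{\max}.$$

**Lemma A.4.** Let $S^*=\sum_t\zeta_t\xi_t$ and $\Delta=v+(Tv)^{-1}$. For every regular $\tau$,
$$\mathbb Ef(S-\tau(\Sigma))-\mathbb Ef(S^*-\tau(\Sigma))\prec\Delta^{1/3}.$$

*Proof. Step 1: interpolation.* For $0\le u\le\pi/2$, let $\omega_t=\sin u+\zeta_t\cos u$ and $y=\sum_t\omega_t\xi_t-\tau(\Sigma)$. The matrix $\Sigma$ does not depend on the multipliers. Gaussian integration by parts therefore gives
$$\frac d{du}\mathbb Ef(y)=\cos u\,\Big\{\sum_t\mathbb E\,\xi_t'\nabla f(y)-\sin u\sum_t\mathbb E\,\xi_t'\nabla^2f(y)\xi_t\Big\}.\tag{A.6}$$
It suffices to show that the braces are $O_\prec(\Delta^{1/3})$, uniformly in $u$.

*Step 2: removing a neighborhood.* Let $\mathcal V_t=\{s:|s-t|\le2g\}$. For $s\notin\mathcal V_t$, define $\xi_s^{(t)}$ like $\xi_s$, but with $Y_r$ set to zero for $r\in\mathcal V_t$ inside $Y_s^a$ and $\bar Y_k^a$. The centering constants are unchanged. Put
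$$\Sigma^{(t)}=\sum_{s\notin\mathcal V_t}\xi_s^{(t)}\xi_s^{(t)\prime},\qquad y^{(t)}=\sum_{s\notin\mathcal V_t}\omega_s\xi_s^{(t)}-\tau(\Sigma^{(t)}).$$
These depend only on the multipliers and on $(Z_s)_{s\notin\mathcal V_t}$.

Let $\delta_{t,k}^a$ be the amount removed from $\bar Y_k^a$. Then $\delta^a_{t,k}\prec\|a\|_1/T\le T^{-1/2}$. For $s\in\mathcal N_k\setminus\mathcal V_t$, with $a$ the weight vector of target $j$,
$$\xi_{s,j}-\xi_{s,j}^{(t)}=(Tv)^{-1/2}\tilde A_{s,j}\Big(\sum_{r\in\mathcal V_t}a_{r-s}Y_r-\delta_{t,k}^a\Big).\tag{A.7}$$

Write $y-y^{(t)}=\omega_t\xi_t+w_t$. We claim that
$$\|w_t\|_\infty\prec(Tv)^{-1/2},\qquad\max_{i,j}\sum_t|\xi_{t,i}||w_{t,j}|\prec\Delta^{1/3}.\tag{A.8}$$
The vector $w_t$ has three parts, which we treat in turn.

*(i) Neighboring scores.* The first part is $\sum_{s\in\mathcal V_t\setminus\{t\}}\omega_s\xi_s$. It is $O_\prec((Tv)^{-1/2})$. By (A.2) and Lemma A.2(c), it contributes $O_\prec((Tv^2+1)/(Tv))=O_\prec(\Delta)$ to the second quantity in (A.8).

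*(ii) The threshold.* The second part is $\tau(\Sigma^{(t)})-\tau(\Sigma)$. The dropped terms $s\in\mathcal V_t$ change $\Sigma$ by $O_\prec(1/(Tv))$. Both $\xi_s$ and $\xi_s^{(t)}$ have coordinates $O_\prec((Tv)^{-1/2})$. By (A.7) and Lemma A.2(b), the remaining terms change each entry of $\Sigma$ by at most
$$O_\prec\Big(\max_j\frac1{Tv}\sum_sI_{s,j}\Big\{\sum_{r\in\mathcal V_t}|a_{r-s}|+T^{-1/2}\Big\}\Big)=O_\prec\Big(T^{-1/2}+\frac1{Tv}\Big).$$
Regularity gives the same bound for this part of $w_t$. Multiplying by $\sum_t|\xi_{t,i}|\prec\sqrt{Tv}$ gives a contribution $O_\prec(\Delta^{1/2})$.

*(iii) Distant scores.* The third part is $\sum_{s\notin\mathcal V_t}\omega_s(\xi_s-\xi_s^{(t)})$. We apply Lemma A.2(b) conditionally on the multipliers. The terms with $\delta^a_{t,k}$ in (A.7) total $O_\prec(T^{-1/2})$ and contribute $O_\prec(\sqrt v)$. The rest is
$$(Tv)^{-1/2}\sum_{r\in\mathcal V_t}Y_r\,G_{t,r,j},\qquad G_{t,r,j}=\sum_{s\notin\mathcal V_t}\omega_s\tilde A_{s,j}a_{r-s}\prec1.$$
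This proves the first bound in (A.8).

For the second bound, let $\mathcal H_j=\{h:|a_h|>\Delta^{1/3}\}$. It has at most $\Delta^{-2/3}$ elements. Apply Lemma A.2(b) to the coefficients outside $\mathcal H_j$, and take absolute values for those inside:
$$G_{t,r,j}\prec\sqrt v+\Delta^{1/3}+\sum_{h\in\mathcal H_j}I_{r-h,j}\,1\{r-h\ne t\}.$$
Multiply by $I_{t,i}/(Tv)$ and sum over $t$, holding $r-t$ fixed. By Lemma A.2(b) and (c), the result is $O_\prec(\sqrt v+\Delta^{1/3}+\Delta^{-2/3}\Delta)$. There are $4g+1\prec1$ values of $r-t$, so (A.8) follows.

*Step 3: expansion.* Apply (A.5) with increment $y-y^{(t)}$. The weights $P_{ij}(y)$ do not depend on $t$ and sum to two. Hence (A.2) and (A.8) give
$$\sum_t\xi_t'\nabla f(y)=\sum_t\xi_t'\nabla f(y^{(t)})+\sum_t\omega_t\,\xi_t'\nabla^2f(y)\xi_t+O_\prec(\Delta^{1/3}).\tag{A.9}$$
Given the data, $\sum_t\zeta_t\xi_{t,i}\xi_{t,j}$ is centered Gaussian with variance $O_\prec(1/(Tv))$. We may therefore replace $\omega_t$ by $\sin u$ in (A.9). All terms have polynomially bounded second moments, so we can take expectations. In view of (A.6), it remains to bound $\sum_t\mathbb E\,\xi_t'\nabla f(y^{(t)})$.

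*Step 4: the first-order term.* For $t\in\mathcal N_k$, split $\sqrt{Tv}\,\xi_{t,i}$ into four terms:
$$\Big\{\tilde B_{t,i}+\sum_{h\le g}a_h\big(\tilde A_{t,i}Y_{t+h}-\mathbb E\tilde A_{t,i}Y_{t+h}\big)\Big\}+\tilde A_{t,i}\Big\{\sum_{h>g}a_hY_{t+h}-(\bar Y_k^a-\delta_{t,k}^a)\Big\}-\sum_{h>g}a_h\mathbb E\tilde A_{t,i}Y_{t+h}-\tilde A_{t,i}\delta_{t,k}^a .$$

- The first term is centered and depends on dates $t,\dots,t+g$. These are at distance more than $g$ from the dates that determine $y^{(t)}$.
- In the second term, $\tilde A_{t,i}$ is centered. Both its cofactor and $y^{(t)}$ depend only on dates at distance more than $g$ from $t$.
- The third term is a negligible constant.

By (M), the products of these three terms with $\partial_if(y^{(t)})$ have negligible expectation, even after summing over $t$ and $i$.

For the fourth term, $|\partial_if(y^{(t)})|\prec p_i(y)$ by (A.8). Its total contribution is therefore
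$$O_\prec\Big((Tv)^{-1/2}\,T^{-1/2}\max_i\sum_tI_{t,i}\Big)=O_\prec(\sqrt v).$$
This bounds the braces in (A.6). Integrate over $u$. ∎

### A.4 A regular critical value

Include both signs of each target. For a positive semidefinite $\Sigma_1$, define
$$s_i(\Sigma_1)=\max\{\Sigma_{1,ii}^{1/2},1/\log T\},\qquad\Omega_{ij}=\Sigma_{1,ij}/(s_is_j).$$
Let $G\sim\mathcal N(0,\Omega)$ and $M(\Sigma_1)=\max_iG_i$. Then $\hat c$ is the $1-\alpha$ quantile of $M(\hat\Sigma)$ given the data. Call $\Sigma_1$ *nondegenerate* if $\max_i\Omega_{ii}\ge1/2$.

**Lemma A.5.** Fix $0<\gamma<\gamma+\delta<1$. There is a function $c_\gamma(\Sigma_1)$ such that $\tau^\gamma=c_\gamma s$ is regular and
$$\gamma-o(1)\le\mathbb P\{M(\Sigma_1)\le c_\gamma(\Sigma_1)+y\}\le\gamma+\delta+o(1),$$
uniformly over nondegenerate $\Sigma_1$ and $|y|\le\log^{-2}T$.

*Proof.* Let $N$ be an independent standard normal variable. The distribution function of $L(G)+N/\lambda$ is
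$$\Psi_\Omega(y)=\mathbb E\,\Phi(\lambda\{y-L(G)\}),$$
which is continuous and strictly increasing. Define $c_\gamma=\delta^{-1}\int_\gamma^{\gamma+\delta}\Psi_\Omega^{-1}$. Then $\Psi_\Omega(c_\gamma)\in[\gamma,\gamma+\delta]$ and $|c_\gamma|\le C\sqrt{\log T}$.

*Regularity.* The second partial derivatives of $\Phi(\lambda\{y-L(\cdot)\})$ have absolute sum at most $C\lambda^2(\Phi'+|\Phi''|)$, evaluated at $\lambda\{y-L(\cdot)\}$. Interpolating between two Gaussian laws and integrating over $y$ gives
$$\int_0^1|\Psi_\Omega^{-1}-\Psi_{\Omega'}^{-1}|=\int_{\mathbb R}|\Psi_\Omega-\Psi_{\Omega'}|\le C\lambda\|\Omega-\Omega'\|_{\max}.$$
The maps $\Sigma_1\mapsto s_i$ and $\Sigma_1\mapsto\Omega$ are Lipschitz with constants $O(\log^2T)$. This follows by differentiating along line segments, using $s_i\ge1/\log T$ and $|\Omega_{ij}|\le1$. Hence $\tau^\gamma$ is regular.

*Anti-concentration.* Nazarov's inequality (Chernozhukov et al., 2017) concerns a centered Gaussian vector in $\mathbb R^p$ whose standard deviations are at least $\sigma$. It bounds the probability that the maximum falls in an interval of length $\ell$ by $\ell(\sqrt{2\log p}+2)/\sigma$.

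Fix $y_0>0$. Nondegeneracy and the inclusion of both signs give $\mathbb P(M\le2y_0)\le Cy_0$. The coordinates with standard deviation below $y_0/\log T$ all stay below $y_0$ with probability $1-o(1)$. Apply Nazarov's inequality to the other coordinates, and then let $y_0\downarrow0$. This gives
$$\sup_y\mathbb P(|M-y|\le2\log^{-2}T)\to0.$$
Finally, $|L(G)+N/\lambda-M|\le\log^{-2}T$ with probability tending to one. The probability bounds follow. ∎

### A.5 Proofs of the main results

**Proof of Theorem 1.** By Assumption 4(d) and Lemma A.3, both $\hat\Sigma$ and $\Sigma$ are nondegenerate with probability tending to one.

Let $\tau$ be regular and put $\ell=\log^{-4}T$. By Lemma A.3 and (A.2), the vectors $\hat S-\tau(\hat\Sigma)$ and $S-\tau(\Sigma)$ differ by at most $T^{-\epsilon/4}$ with probability tending to one. Also $\lambda^{-1}\log p=o(\ell)$. Apply Lemma A.4 with smooth step functions $\psi$ that fall from one to zero over an interval of length $1/\lambda$ located at $-\ell/2$ or $\ell/2$. This gives
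$$\mathbb P\{\max_i(S^*-\tau(\Sigma))_i\le-\ell\}-o(1)\le\mathbb P\{\max_i(\hat S-\tau(\hat\Sigma))_i\le0\}\le\mathbb P\{\max_i(S^*-\tau(\Sigma))_i\le\ell\}+o(1).\tag{A.10}$$

(a) Given the data, $\max_iS_i^*/s_i(\Sigma)$ has the law of $M(\Sigma)$. Take $\tau=\tau^\gamma$. Since $\ell/s_i\le\log^{-3}T$, Lemma A.5 places the middle term of (A.10) in $[\gamma-o(1),\gamma+\delta+o(1)]$.

Applied to $\hat\Sigma$ with a small fixed $\delta$, the same lemma shows that
$$c_{1-\alpha-2\delta}(\hat\Sigma)\le\hat c\le c_{1-\alpha+\delta}(\hat\Sigma)$$
with probability tending to one. The coverage event is $\{\max_i(\hat S_i-\hat c\,s_i(\hat\Sigma))\le0\}$. Every limit point of its probability therefore lies within $2\delta$ of $1-\alpha$. Let $\delta\downarrow0$.

(b) Use the single coordinate $i$, without its negative, and take $\tau=y\,s_i$ in (A.10) for fixed $y$. Given the data, $S_i^*/s_i(\Sigma)$ is centered normal with variance $\Omega_{ii}$. This variance tends to one in probability, by Assumption 4(d) and Lemma A.3. Both outer terms of (A.10) tend to $\Phi(y)$.

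(c) The bound on $\hat c$ is the Gaussian union bound. The bound on the standard errors follows from (A.2) and Lemma A.3. ∎

**Proof of Corollary 1.** Local linear projection reproduces linear functions. Taylor's theorem thus gives $\sqrt{Tv}\,|\theta_{i,b}-\theta_i|\le C\sqrt{Tv}\,b^2\le CT^{-\epsilon/2}$. Moving to the nearest grid point changes a target by $O(1/T)$, which is $O(T^{-1/2})$ after scaling. The derivation of (A.10) is unaffected by uniform perturbations of $\hat S$ of these sizes, so the proof of Theorem 1 applies. ∎

**Proof of Corollary 2.** For unit vectors, $\bar Y_k^a\prec T^{-1/2}$ by Lemma A.2(a). Omitting $T^{o(1)}$ terms changes the average in (1) by $O_\prec(1/T)$. Hence (A.3) holds with $\bar r_k=0$, with $\mu=\hat\mu_{a,k}-\mathbb EY_t$, and with $\bar Y_k^a\iota$ deleted from its left side.

Steps 2–4 of Lemma A.3 do not use that $\mu$ is centered. Add the block scores and use the pooled Gram matrix, which is also within $O_\prec((Tv)^{-1/2})$ of $\Gamma$. Lemma A.3 follows with the same $\xi_t$, and the remaining arguments are unchanged. ∎

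**Proof of Proposition 1.** Lemma A.3 does not use Assumption 4(d), so it suffices to find the limit of $\Sigma_{ii}$. The centering constants in $\xi_{t,i}$ can be dropped, as in Step 4 of that lemma.

(a) Here $\bar Y_k^a\prec T^{-1/2}$. Lemma A.1 with $D_t=(B_{t,i}+A_{t,i}Y_{t+h})^2$ gives $\Sigma_{ii}=v^{-1}\mathbb ED_t+o_p(1)$.

By double robustness, $m_{\bar\mu}(X_t)+\bar\pi(Y_{t+h}-\bar\mu_h)$ has conditional mean $\phi_h(X_t)$. Its conditional variance is $\sigma_h^2(X_t)$. Continuity gives $\iota'\Gamma^{-1}z_t\to1/f_X(x)$ and $\phi_h(X_t)-z_t'\vartheta\to0$, uniformly over $X_t\in J(x)$. Hence $v^{-1}\mathbb ED_t\to V_h(x)$. For a response, the two windows are eventually disjoint and the limits add.

(b) After normalization, $a_j=(h+1)^{-1/2}$ for $j\le h$. Put $F_t=\sum_{j\ge g}a_jY_{t+j}$, so that $Y_t^a-F_t\prec T^{-1/2}$.

By (M), $\mathbb E\,\mathcal K_tz_t\pi^0F_t$ is negligible, and so $\vartheta\prec T^{-1/2}$. Since $\bar\mu_a=0$, the terms $B_{t,i}$ can be dropped.

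Expand $(F_t-\bar Y_k^a)^2$ in powers of $\bar Y_k^a$. Apply Lemma A.1 with $D_t=A_{t,i}^2$ and each of the factors $1$, $F_t$ and $F_t^2$. This gives
$$\Sigma_{ii}=v^{-1}\mathbb EA_{t,i}^2\cdot\frac1T\sum_k\sum_{t\in\mathcal N_k}(Y_t^a-\bar Y_k^a)^2+O_\prec(T^{-\epsilon/2}).$$

By dominated convergence, $v^{-1}\mathbb EA_{t,i}^2\to R\sum_{j=0}^1\mathbb E[1/f_{X|W}(x_j|W_t)]$.

The invariance principle of Herrndorf (1984) applies to a centered stationary sequence with a finite fourth moment, $\sum_l\beta(l)^{1/2}<\infty$ and positive long-run variance. It gives $n^{-1/2}\sum_{r\le ns}Y_r\Rightarrow\varsigma\mathbb B(s)$ on bounded intervals. Thus $Y^a_{\lceil ns\rceil}\Rightarrow\varsigma\rho^{-1/2}U(s)$, and the continuous mapping theorem completes the proof. ∎
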